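\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rankrel}{ReLU-rank}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Poi}{Poi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}

\title{The ReLU-Rank of Random Matrices: A Harmonic Mean Law, Sharp Thresholds, and the Cost of a Nonzero Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact ReLU Matrix Decomposition (RMD) writes a nonnegative $m$-by-$n$ matrix $X$ as $\max(0,WH)$. The smallest possible rank of $WH$ is the ReLU-rank of $X$. We determine how far sparsity alone lowers this rank. Suppose that each entry is positive independently with probability $p$, with arbitrary values fixed in advance, and that $m^2\ll n\le e^{o(m)}$. We prove that the ReLU-rank is $\big(\frac{2p}{1+p}+o(1)\big)m$ with high probability. This follows from a general law, which also covers sign, clipped, and partially observed data: the minimum rank, divided by $m$, converges to the harmonic mean of the probabilities that an entry is constrained from below and from above. For random values, we show that $\frac{2p}{1+p}$ is also a sharp threshold for approximate RMD in the Frobenius norm. With polynomially bounded factors, this holds as soon as $n\gg m\log m$. Finally, for random matrices with a bounded average number of nonzero entries per column and any fixed aspect ratio, we prove that an exact RMD needs at least two parameters per nonzero entry. In the square case, with a large average number $d$ of nonzero entries per column, the ReLU-rank and the sign-rank both lie between $d+1$ and $4d/3$.
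\end{abstract}

\section{Introduction}

A Nonlinear Matrix Decomposition (NMD) represents a matrix $X\in\R^{m\times n}$ by $f(WH)$, where $W\in\R^{m\times r}$, $H\in\R^{r\times n}$, and $f$ acts on each entry; see~\cite{awari}. When $f$ is monotone and has flat parts, some entries of $WH$ only have to satisfy an inequality, and this freedom can lower the rank. Three examples are
\begin{itemize}
\item $f(x)=\max(0,x)$, the ReLU Matrix Decomposition (RMD) of sparse nonnegative data~\cite{saul22,gps};
\item $f(x)=\sgn(x)$, which leads to the sign-rank~\cite{afr,dk,amy};
\item $f(x)=\min(1,\max(0,x))$, for data that saturate at both ends of their range.
\end{itemize}
Our main subject is the first model, together with the following quantity.

\begin{definition}[\cite{svg}]
For $X\in\R_+^{m\times n}$, let
\[
\rankrel(X)=\min\{\rank(\Theta):\max(0,\Theta)=X\}.
\]
\end{definition}

RMD is motivated by the observation that zeros can be traded for rank~\cite{saul22,saul26}. Saul et al.~\cite{saul26} exhibit this trade for ring graphs, hypercubes, and block diagonal matrices. Seraghiti, Vandaele, and Gillis~\cite{svg} interpret exact RMDs as systems of points and hyperplanes, and treat further block structures. These two papers give two lower bounds: the rank of a positive submatrix, and the sign-rank of the support minus one. They leave open the rate of the trade. How much rank is saved by a given proportion of zeros, when the zeros have no structure? The answer provides a baseline against which a low-rank RMD of real data can be judged.

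We answer this question for wide matrices and, by transposition, for tall ones. If the support is random with density $p$, then
\[
\rankrel(X)=\Big(\frac{2p}{1+p}+o(1)\Big)m,
\]
whatever the positive values are. For example, setting half of the entries to zero gives ReLU-rank about $2m/3$. More generally, if the data bound an entry of $WH$ from below with probability $\alpha$ and from above with probability $\beta$, in the sense of Section~\ref{sec:law}, then the minimum rank is $\big(\frac{2\alpha\beta}{\alpha+\beta}+o(1)\big)m$. A Vandermonde matrix $W$ attains this value. The main content of the result is that no other $W$ does better, even if it is chosen after seeing the data.

The problem of minimizing $\|X-\max(0,WH)\|_F$, called Fro-RMD, can have infimum zero when no exact RMD exists~\cite{svg}. A lower bound on the ReLU-rank therefore does not rule out accurate approximations. For random values, we show that below the threshold the relative error stays bounded away from zero.

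When $m$ and $n$ are comparable, both factors hold a significant share of the parameters, and the answer changes. For square random matrices with $d$ nonzero entries per column on average, counting sign patterns gives a lower bound of about $d/2$ on the sign-rank. The polynomial construction gives $2\Delta+1$, where $\Delta$ is the largest number of nonzero entries in a column~\cite{afr,amy}. For large fixed $d$, we narrow this range to $[d+1,\,4d/3]$, for both the sign-rank and the ReLU-rank.

Our proofs build on classical ideas from discrete geometry. The polynomial constructions go back to Gale~\cite{gale} and to Alon, Frankl, and R\"odl~\cite{afr}, and were applied to sparse networks in~\cite{chan20,chan23}. For the moment curve itself, the value $\frac{2p}{1+p}$ is essentially known from nonnegative compressed sensing with low-frequency Fourier measurements; see~\cite{dt,monajemi}. Comparing the maximum and the minimum of a linear function is the symmetry behind McMullen's upper bound theorem~\cite{mcmullen} and its extensions to arrangements~\cite{mulmuley,wagner}. We combine this symmetry with random sampling of constraints, in the manner of Clarkson~\cite{clarkson93}.

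\paragraph*{Outline of the paper}
Section~\ref{sec:law} proves the harmonic mean law (Theorem~\ref{th:law}) and deduces the ReLU-rank of wide random matrices (Corollary~\ref{cor:relu}). Section~\ref{sec:fro} gives the threshold for Fro-RMD (Theorem~\ref{th:fro}). Section~\ref{sec:sparse} contains the bounds for sparse matrices with a fixed aspect ratio (Theorems~\ref{th:lower} and~\ref{th:upper}).

We write $[m]=\{1,\dots,m\}$, and denote the rows of $W$ by $w_i^\top$ and the columns of $H$ by $h_j$. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $m\to\infty$. For $\eta\le1/2$, the number of subsets of $[m]$ of size at most $\eta m$ is at most $e^{\mathcal E(\eta)m}$, where $\mathcal E(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta)$ tends to $0$ with $\eta$.

\section{Exact decompositions of wide random matrices}
\label{sec:law}

In this section, we describe the three models above in a common language and compute their minimum rank on random data.

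\subsection{The harmonic mean law}

\begin{definition}
A pattern is a matrix $S\in\{+,-,0,*\}^{m\times n}$. Given thresholds $T\in\R^{m\times n}$, a matrix $\Theta$ realizes $(S,T)$ if
\[
\sgn(\Theta_{ij}-T_{ij})=S_{ij}\qquad\text{whenever } S_{ij}\ne *.
\]
We denote by $\rank(S,T)$ the smallest rank of such a matrix. For a single column $(s,t)$, we say that $W$ realizes $(s,t)$ if $Wh$ does for some $h$.
\end{definition}

A random pattern has independent entries, equal to $+,-,0,*$ with fixed probabilities $p_+,p_-,p_0,p_*$. We assume throughout that at least two of $p_+,p_-,p_0$ are positive. An equality counts as both a lower and an upper bound, so we set
\[
\alpha=p_++p_0,\qquad \beta=p_-+p_0,\qquad \delta^*=\frac{2\alpha\beta}{\alpha+\beta}.
\]
Both $\alpha$ and $\beta$ are positive. All constants below may depend on the four probabilities.

\begin{theorem}[Harmonic mean law]\label{th:law}
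Let $S$ be a random $m$-by-$n$ pattern, with $n\ge2$.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that, with probability at least $1-1/n$, every $T$ satisfies
\[
\rank(S,T)\le\delta^*m+C\sqrt{m\log n}.
\]
\item[(ii)] For every $\delta\in(0,\delta^*)$ there is a constant $C$ such that, if $m\ge C$ and $n\ge Cm^2$, every fixed $T$ satisfies
\[
\Prob\big(\rank(S,T)\le\delta m\big)\le e^{-m^3}.
\]
\end{enumerate}
In particular, if $m\to\infty$, $n/m^2\to\infty$, and $\log n=o(m)$, then $\rank(S,T)/m\to\delta^*$ in probability, for any deterministic thresholds.
\end{theorem}

Before proving the theorem, we apply it to RMD.

\begin{corollary}\label{cor:relu}
Fix $p\in(0,1)$. Let $A$ be any positive $m$-by-$n$ matrix, and obtain $X$ by keeping each entry of $A$ independently with probability $p$ and setting the others to zero. If $m\to\infty$, $n/m^2\to\infty$, and $\log n=o(m)$, then
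\[
\frac{\rankrel(X)}{m}\longrightarrow\frac{2p}{1+p}\qquad\text{in probability.}
\]
\end{corollary}

\begin{proof}
Let $S_{ij}=0$ where $X_{ij}>0$, and $S_{ij}=-$ elsewhere. Then $\alpha=p$ and $\beta=1$. An exact RMD of $X$ realizes $(S,A)$, and a matrix realizing $(S,X)$ is an exact RMD of $X$. Hence
\[
\rank(S,A)\le\rankrel(X)\le\rank(S,X).
\]
Apply part (ii) on the left and part (i) on the right.
\end{proof}

The same argument gives the limits in Table~\ref{tab:models}. If each entry is observed independently with probability $u$, then $\alpha$, $\beta$, and $\delta^*$ are all multiplied by $u$.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
Model & Entries of $X$ & $\alpha$ & $\beta$ & $\delta^*$\\
\midrule
ReLU & positive with probability $p$ & $p$ & $1$ & $\frac{2p}{1+p}$\\[3pt]
Sign & $+1$ with probability $p$ & $p$ & $1-p$ & $2p(1-p)$\\[3pt]
Clipped & $0$, $1$ with probabilities $a$, $b$ & $1-a$ & $1-b$ & $\frac{2(1-a)(1-b)}{2-a-b}$\\
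\bottomrule
\end{tabular}
\caption{Limit of the minimum rank divided by $m$.}
\label{tab:models}
\end{table}

Both lower bounds from~\cite{saul26,svg} are thus far from tight in Corollary~\ref{cor:relu}. W.h.p., the positive submatrices have rank $O(\log n)$, by a union bound, and the sign-rank is smaller than the ReLU-rank by the factor $1-p^2+o(1)$.

\subsection{The upper bound}
\label{sec:upper}

Both parts of the theorem use the identity
\begin{equation}\label{eq:identity}
\frac{k}{\alpha}+\frac{l}{\beta}=\frac{k+l}{\delta^*}+\Big(\frac1\alpha-\frac1\beta\Big)\frac{k-l}{2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:law}(i)]
Scan a column $s$ from top to bottom while keeping a current sign, which is initially $-$. At position $i$, switch the current sign if $s_i$ is $0$ or the opposite sign. For each switch, place a simple root at $i$ if $s_i=0$, and at $i-\frac12$ otherwise. Let $q$ be the polynomial with exactly these roots and $q(0)=-1$. Then $\sgn q(i)=s_i$ whenever $s_i\neq *$.

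Given thresholds $t$, let $g$ be the polynomial of least degree with $g(i)=t_i$ whenever $s_i=0$. Its degree is at most that of $q$. For large $\Lambda$, the values of $g+\Lambda q$ on $[m]$ realize $(s,t)$. Taking for $W$ a Vandermonde matrix, we see that $\rank(S,T)$ is at most one plus the largest number of switches in a column.

Let $k$ count the switches from $-$ to $+$ in a column, and $l$ those from $+$ to $-$. Given the past, a switch has probability $\alpha$ if the current sign is $-$, and $\beta$ if it is $+$. Thus $k/\alpha+l/\beta-m$ is a sum of $m$ martingale differences bounded by $1/\min(\alpha,\beta)$. By Azuma's inequality, it is at most $2\sqrt{m\log n}/\min(\alpha,\beta)$ with probability at least $1-n^{-2}$. Since $|k-l|\le1$, identity~\eqref{eq:identity} then gives $k+l\le\delta^*m+O(\sqrt{m\log n})$. A union bound over the columns finishes the proof.
\end{proof}

\subsection{The lower bound}

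\paragraph{Geometric intuition}
For an arbitrary $W$, a column of the pattern defines a random linear program in $h$. The roles of $k$ and $l$ are played by the numbers of lower and upper bounds that determine its optimum. They still satisfy $k/\alpha+l/\beta\approx m$. By~\eqref{eq:identity}, a rank below $\delta^*m$ would require the rarer kind of bound to be in a clear majority. Reversing the objective exchanges the two kinds, and this shows that such a majority is exponentially unlikely.

Affine functions $\ell_1,\dots,\ell_m$ on $\R^\rho$ are in general position if any $\rho$ of them have independent linear parts and no $\rho+1$ of them have a common zero. We allow $\rho=0$. For a column pattern $s$, define
\[
Q_s=\big\{y\in\R^\rho:\ \ell_i(y)\ge0\text{ if }s_i\in\{+,0\},\quad \ell_i(y)\le0\text{ if }s_i\in\{-,0\}\big\}.
\]

\begin{lemma}\label{lem:lp}
For every $\delta\in(0,\delta^*)$ there is $c>0$ with the following property. If $\rho\le\delta m$, the functions $\ell_i$ are in general position, and $s$ is random, then
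\[
\Prob(Q_s\text{ is nonempty and bounded})\le2e^{-cm}.
\]
\end{lemma}

\begin{proof}
By exchanging $+$ and $-$ and negating the $\ell_i$, we may assume $\alpha\le\beta$. A vertex is a point $v$ at which exactly $\rho$ of the functions vanish; let $B_v$ be the set of their indices. Choose a linear function $\varphi$ such that, at every vertex, all coefficients in the expansion
\[
\varphi-\varphi(v)=\sum_{i\in B_v}\lambda_i\ell_i
\]
are nonzero. Let $k_v$ and $l_v$ be the numbers of negative and positive coefficients, so that $k_v+l_v=\rho$. Let $n_v^-$ and $n_v^+$ be the numbers of functions that are negative and positive at $v$.

\medskip\noindent\textbf{Step 1: two inequalities.}
The vertex $v$ belongs to $Q_s$ if and only if no function that is negative at $v$ receives a lower bound, and no function that is positive at $v$ receives an upper bound. The functions $(\ell_i)_{i\in B_v}$ are coordinates centered at $v$. Hence a vertex $v\in Q_s$ maximizes $\varphi$ on $Q_s$ if and only if each $i\in B_v$ with $\lambda_i<0$ receives a lower bound and each $i\in B_v$ with $\lambda_i>0$ receives an upper bound. In that case $v$ is the only maximizer.

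These requirements involve each index exactly once. The probability that $v$ is the maximizer is therefore
\[
\pi_v(\alpha,\beta)=\alpha^{k_v}\beta^{l_v}(1-\alpha)^{n_v^-}(1-\beta)^{n_v^+}.
\]
The events for distinct vertices are disjoint. Every pair in $[0,1]^2$ arises from some distribution of $s$, for instance by imposing lower and upper bounds independently. Consequently,
\begin{equation}\label{eq:max}
\sum_v\pi_v(\alpha',\beta')\le1\qquad\text{for all }(\alpha',\beta')\in[0,1]^2.
\end{equation}
Write $\pi_v=\pi_v(\alpha,\beta)$. Replacing $\varphi$ by $-\varphi$ exchanges $k_v$ and $l_v$, so we also have
\begin{equation}\label{eq:min}
\sum_v\pi_v\,(\beta/\alpha)^{k_v-l_v}\le1.
\end{equation}

\medskip\noindent\textbf{Step 2: changing the probabilities.}
For small $\theta>0$, put $\alpha'=1-(1-\alpha)e^\theta$ and $\beta'=1-(1-\beta)e^\theta$. A Taylor expansion gives a constant $C$ such that
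\[
\log\frac{\alpha'}{\alpha}\ge\theta-\frac\theta\alpha-C\theta^2,\qquad
\log\frac{\beta'}{\beta}\ge\theta-\frac\theta\beta-C\theta^2 .
\]
Since $k_v+l_v+n_v^-+n_v^+=m$, inequality~\eqref{eq:max} yields
\begin{equation}\label{eq:tilt}
\sum_v\pi_v\exp\Big(\theta\Big(m-\frac{k_v}{\alpha}-\frac{l_v}{\beta}\Big)\Big)\le e^{C\theta^2m}.
\end{equation}

\medskip\noindent\textbf{Step 3: conclusion.}
If $Q_s$ is nonempty and bounded, some vertex maximizes $\varphi$ on it. It thus suffices to bound $\sum_v\pi_v$. Write $\delta=(1-2\varepsilon)\delta^*$.

By~\eqref{eq:tilt}, the vertices with $k_v/\alpha+l_v/\beta\le(1-\varepsilon)m$ contribute at most $e^{(C\theta^2-\varepsilon\theta)m}$. This is exponentially small for a small fixed $\theta$.

At any other vertex, \eqref{eq:identity} gives $(1/\alpha-1/\beta)(k_v-l_v)>2\varepsilon m$. Such vertices exist only if $\alpha<\beta$, and they satisfy $k_v-l_v>2\varepsilon\alpha m$. By~\eqref{eq:min}, they contribute at most $(\alpha/\beta)^{2\varepsilon\alpha m}$.
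\end{proof}

We next remove the assumptions of boundedness and general position.

\begin{proposition}\label{prop:column}
For every $\delta\in(0,\delta^*)$ there are $c>0$ and $m_0$ such that, for all $m\ge m_0$, $r\le\delta m$, $W\in\R^{m\times r}$, and $t\in\R^m$,
\[
\Prob\big(W\text{ realizes }(s,t)\big)\le e^{-cm}.
\]
\end{proposition}

\begin{proof}
Fix $\delta'\in(\delta,\delta^*)$, and let $c'$ be the constant of Lemma~\ref{lem:lp} for $\delta'$.

\medskip\noindent\textbf{Step 1: generic data.}
Call $(W,t)$ generic if every square submatrix of $U=(W,-t)$ is nonsingular. We claim that, for generic data and $r\le\delta'm$, the probability is at most $4me^{-c'm}$.

If $W$ realizes $(s,t)$, then the cone
\[
K_s=\big\{z\in\R^{r+1}:\ (Uz)_i\ge0\text{ if }s_i\in\{+,0\},\quad (Uz)_i\le0\text{ if }s_i\in\{-,0\}\big\}
\]
contains a nonzero vector $(h,1)$. Let $\rho\ge0$ be the least integer such that $K_s$ contains a nonzero vector supported on the first $\rho+1$ coordinates. For some $\sigma\in\{-1,1\}$, the polyhedron
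\[
\{y\in\R^\rho:(y,\sigma,0,\dots,0)\in K_s\}
\]
is nonempty. It is bounded, because its recession cone is trivial by the minimality of $\rho$. This polyhedron is $Q_s$ for the functions $\ell_i(y)=(U(y,\sigma,0,\dots,0))_i$, which are in general position. There are $2(r+1)\le2m$ choices of $(\rho,\sigma)$, so Lemma~\ref{lem:lp} proves the claim.

\medskip\noindent\textbf{Step 2: few constraints are dependent.}
Now let $(W,t)$ be arbitrary. Call $i$ dependent if $w_i$ lies in the span of $\{w_k:k<i,\ s_k=0\}$. For such an index, the earlier equalities force the sign of $w_i^\top h-t_i$. Given $s_1,\dots,s_{i-1}$, the entry $s_i$ is compatible with this sign with probability at most
\[
\kappa=p_*+\max(p_+,p_-,p_0)<1.
\]
Revealing $s$ in order, we find that the probability that $(s,t)$ is realized and has at least $\eta m$ dependent indices is at most $\kappa^{\eta m}$.

\medskip\noindent\textbf{Step 3: perturbation.}
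Take a realized pattern and delete its dependent indices. What remains is a solvable system of linearly independent equations and strict inequalities. It stays solvable under any small enough perturbation of $(W,t)$. There are finitely many patterns, so a single generic perturbation works for all of them.

Choose $\eta\le1/2$ with $\delta\le(1-\eta)\delta'$. We apply Step~1 to the perturbed data, for each fixed set of at most $\eta m$ deleted indices. This gives
\[
\Prob\big(W\text{ realizes }(s,t)\big)\le\kappa^{\eta m}+4m\,e^{\mathcal E(\eta)m-c'(1-\eta)m},
\]
which is exponentially small if $\eta$ is small enough.
\end{proof}

It remains to let $W$ depend on the data.

\begin{lemma}\label{lem:count}
For every $K>0$ there is $K'$ with the following property. Let $r\le m$, and let $\mathcal T\subset\R^m$ have at most $e^{Km}$ elements. As $W$ ranges over $\R^{m\times r}$, the set
\[
\mathcal R(W)=\{(s,t):t\in\mathcal T,\ W\text{ realizes }(s,t)\}
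\]
takes at most $e^{K'm^3}$ values.
\end{lemma}

\begin{proof}
The signs of the minors of a real matrix determine the sign vectors of its column space. Indeed, they identify a column basis and its chirotope, and the chirotope determines the covectors~\cite[Chapter~3]{om}. Hence $\mathcal R(W)$ is determined by the signs of the minors of the matrices
\[
\begin{pmatrix}W&-t\\0&1\end{pmatrix},\qquad t\in\mathcal T.
\]
These are at most $4^{m+1}e^{Km}$ polynomials, of degree at most $m$, in at most $m^2$ variables. By Warren's theorem~\cite{warren,alon}, $N\ge k$ real polynomials of degree at most $D$ in $k$ variables have at most $(8eDN/k)^k$ sign patterns, zeros included. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:law}(ii)]
Let $c$ be given by Proposition~\ref{prop:column}, and $K'$ by Lemma~\ref{lem:count} with $K=1$. Keep only the first $n_0=\lceil(K'+1)m^2/c\rceil$ columns, and let $\mathcal T$ be the set of their threshold vectors. Take $r=\lfloor\delta m\rfloor$. For each possible set $\mathcal R(W)$, the probability that it contains all $n_0$ columns of $(S,T)$ is at most $e^{-cmn_0}$, by independence. For large $m$, the union bound gives $e^{K'm^3-cmn_0}\le e^{-m^3}$.
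\end{proof}

\section{A sharp threshold for Fro-RMD}
\label{sec:fro}

We now turn to approximate decompositions. As in the feasibility formulation of~\cite{svg}, we allow a bound $\bar M$ on the absolute values of the entries of the factors. The choice $\bar M=\infty$ is the unconstrained problem.

\begin{theorem}\label{th:fro}
Fix $p\in(0,1)$, $\delta\in(0,1)$, and a distribution $\nu$ on $(0,1]$ without atoms. Let the entries of $X$ be independent, equal to zero with probability $1-p$ and drawn from $\nu$ otherwise. Let $r=\lfloor\delta m\rfloor$ and $\bar M\in[m^2,\infty]$, and assume that
\[
m\to\infty,\qquad \log n=o(m),\qquad \frac{n}{m\,\min(m,\log\bar M)}\to\infty .
\]
Consider factors $W\in\R^{m\times r}$ and $H\in\R^{r\times n}$ with entries bounded by $\bar M$.
\begin{enumerate}
\item[(i)] If $\delta>\frac{2p}{1+p}$, then w.h.p.\ some such factors satisfy $X=\max(0,WH)$.
\item[(ii)] If $\delta<\frac{2p}{1+p}$, there is $\varepsilon=\varepsilon(p,\delta,\nu)>0$ such that w.h.p.\ all such factors satisfy
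\[
\|X-\max(0,WH)\|_F^2\ge\varepsilon mn\ge\varepsilon\|X\|_F^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Here $\delta^*=2p/(1+p)$, and patterns are defined as in Corollary~\ref{cor:relu}.

\medskip\noindent\textbf{Part (i).}
Put $\gamma=(\delta-\delta^*)/3$. We use the restricted isometry property of random sign matrices~\cite{bddw}. It gives $\gamma'>0$ and, for large $m$, a matrix $G\in\{\pm1\}^{m\times\lceil\gamma m\rceil}$ in which any set of at most $\gamma'm$ rows has full row rank and smallest singular value at least $1$.

Split $[m]$ into blocks of a constant length $L$, with fewer than $L$ rows left over. For a given column $x$, call a block good if the polynomial $q$ of Section~\ref{sec:upper}, built on the nodes $1,\dots,L$, has degree less than $\lfloor(\delta^*+\gamma)L\rfloor$. For large $L$, a block fails to be good with probability at most $\gamma'/2$. The blocks are independent and $\log n=o(m)$. Hence, w.h.p., every column has at most $\gamma'm$ rows outside its good blocks.

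Let $W$ consist of $G$ and, for each block, $\lfloor(\delta^*+\gamma)L\rfloor$ Vandermonde columns supported on that block. This is at most $r$ columns. Given $x$, choose $h'$ with $\|h'\|_2\le\sqrt m$ such that $Gh'=x$ outside the good blocks. On each good block, apply the construction of Section~\ref{sec:upper} with thresholds $x-Gh'$. The sum of these contributions equals $x$ on its support and is nonpositive elsewhere. The thresholds are $O(m)$ and a block has finitely many patterns, so all coefficients can be taken to be $O(m)$. They are thus bounded by $\bar M$ for large $m$.

\medskip\noindent\textbf{Part (ii).}
Say that a nonnegative vector $x$ is $\eta$-fitted by $W$ if there are $h$ and a set $E$ of at most $\eta m$ indices such that, for $i\notin E$,
\[
|w_i^\top h-x_i|\le\eta\quad\text{if }x_i>0,\qquad\quad w_i^\top h\le\eta\quad\text{if }x_i=0.
\]

\medskip\noindent\textbf{Step 1: a fixed $W$ rarely fits a random column.}
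Let $W'=(W,\mathbf 1)$. Given the support $Z$ of $x$ and a set $J\subset[m]$, define the polyhedron
\[
F_J=\big\{z\in\R^Z:\ \exists h,\ (W'h)_i=z_i\text{ for }i\in Z\setminus J,\ \ (W'h)_i\le0\text{ for }i\notin Z\cup J\big\}.
\]
If $x$ is $\eta$-fitted with exceptional set $E$, then subtracting $\eta\mathbf 1$ from $Wh$ shows that $x_Z\in F_E+[0,2\eta]^Z$.

Let $\mu=\nu^{\otimes Z}$, and let $\omega$ be the supremum of $\nu$ over intervals of length $2\eta$. Since $\nu$ has no atoms, $\omega\to0$ as $\eta\to0$. A polyhedron $F$ meets each line parallel to the unit vector $e_i$ in an interval. Fubini's theorem therefore gives
\[
\mu\big(F+[0,2\eta]e_i\big)\le\mu(F)+\omega\,\mu(F+\R e_i).
\]
We apply this to each coordinate in turn, use $F_E+\R^J=F_{E\cup J}$ for $J\subset Z$, and average over $Z$. The result is
\[
\Prob(x\text{ is $\eta$-fitted by }W)\le\sum_{|E|\le\eta m}\ \sum_{J\subset[m]}\omega^{|J|}\,\Prob(x_Z\in F_{E\cup J}).
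\]

We may generate $x$ by first drawing $a$ from $\nu^{\otimes m}$ and then choosing $Z$. If $x_Z\in F_{E\cup J}$, then $W'$ realizes the pattern of $x$, with thresholds $a$, on the rows outside $E\cup J$. Fix $\gamma\in(0,1/4)$ with $(\delta+\gamma)/(1-2\gamma)<\delta^*$. For large $m$ and $|E|,|J|\le\gamma m$, Proposition~\ref{prop:column}, applied conditionally on $a$, bounds the probability of this event by $e^{-cm/2}$. The constant $c$ does not depend on $\eta$. Thus, for $\eta\le\gamma$, the double sum is at most
\[
e^{\mathcal E(\eta)m}\Big((1+\omega)^me^{-cm/2}+2^m\omega^{\gamma m}\Big).
\]
We can therefore fix $\eta>0$ and $c_1>0$ such that, for large $m$ and every $W$,
\begin{equation}\label{eq:fit}
\Prob(x\text{ is $3\eta$-fitted by }W)\le e^{-c_1m}.
\end{equation}

\medskip\noindent\textbf{Step 2: a small error implies many fitted columns.}
Choose $\tau\in(0,\eta]$ with $\nu((0,\tau])\le\eta/8$, and set $\varepsilon=\tau^2\eta/4$. W.h.p., at most $\eta mn/4$ entries of $X$ lie in $(0,\tau]$. If the squared error is less than $\varepsilon mn$, then at most $\eta mn/4$ entries have error greater than $\tau$. Every other entry satisfies the inequality in the definition of $\eta$-fitted. Hence at least half of the columns are $\eta$-fitted by $W$, using the corresponding columns of $H$.

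\medskip\noindent\textbf{Step 3: reduction to finitely many factors.}
We construct a deterministic list such that, for all factors $(W,H)$, the columns found in Step~2 are $3\eta$-fitted by a single matrix of the list. There are two ways to do so.

For the first, let $\bar x$ be obtained by rounding the entries of $x$ up to multiples of $\eta$. This preserves the support and produces one of $e^{O(m)}$ vectors. If $x$ is $\eta$-fitted then $\bar x$ is $2\eta$-fitted, and if $\bar x$ is $2\eta$-fitted then $x$ is $3\eta$-fitted. Whether $\bar x$ is $2\eta$-fitted by $W$ is determined by the patterns realized by two stacked copies of $W$, with thresholds $(\bar x+2\eta\mathbf 1,\ \bar x-2\eta\mathbf 1)$. By Lemma~\ref{lem:count}, a list of $e^{O(m^3)}$ representatives suffices.

For the second, suppose $\bar M<\infty$ and round the entries of $W$ to multiples of $\eta/(m\bar M)$. This changes each entry of $WH$ by at most $\eta$, and gives a list of size $e^{O(m^2\log\bar M)}$.

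By~\eqref{eq:fit}, a fixed matrix $3\eta$-fits at least half of the columns with probability at most $2^ne^{-c_1mn/2}$. Under the assumption on $n$, the union bound over the shorter list tends to zero.
\end{proof}

\section{Sparse matrices with a fixed aspect ratio}
\label{sec:sparse}

In this section, $d>0$ and $\gamma\ge1$ are fixed, $n=\lfloor\gamma m\rfloor$, and $M\in\{0,1\}^{m\times n}$ has independent entries equal to $1$ with probability $p=d/m$. Our bounds hold simultaneously for all nonnegative matrices with support $M$, so the values may depend on the support.

\subsection{Two parameters per nonzero entry}

\begin{theorem}\label{th:lower}
Let $\kappa=d\gamma/(1+\gamma)$. W.h.p., every real matrix that is positive exactly on the support of $M$ has rank at least $2\lceil\kappa\rceil+1$. In particular, this bound holds for the ReLU-rank of every nonnegative matrix with support $M$, and for the sign-rank of its sign pattern.
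\end{theorem}

The number of nonzero entries is $(\kappa+o(1))(m+n)$ w.h.p. The factors of an exact RMD therefore contain at least two numbers per nonzero entry, as many as a list of values and indices. This is twice the bound obtained by counting dimensions or sign patterns.

The proof applies the following lemma first to the rows and then to the columns. It is a simple form of the shallow cuttings of Matou\v{s}ek~\cite{matousek}.

\begin{lemma}\label{lem:cones}
Let $r\ge1$ and $q=\lfloor(r-1)/2\rfloor$. There is $C=C(r)\ge1$ with the following property. Let $(x_i)$ and $(y_j)$ be nonempty finite families in $\R^r$, with $x_i^\top y_j>0$ for at most a fraction $\xi$ of the pairs. For every integer $s\ge2$ there are at most $Cs^q$ cones, each generated by $r$ vectors, such that
\begin{enumerate}
\item[(a)] at most a fraction $2s\xi$ of the $x_i$ lie in none of the cones;
\item[(b)] each generator has positive inner product with at most a fraction $C\log s/s$ of the $y_j$.
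\end{enumerate}
\end{lemma}

\begin{proof}
Sample $s$ of the $y_j$ uniformly and independently. Let $K$ be the cone of vectors having nonpositive inner product with all of them. The expected fraction of the $x_i$ outside $K$ is at most $s\xi$, so this fraction is at most $2s\xi$ with probability at least $1/2$. By the $\varepsilon$-net theorem~\cite{hw}, with probability at least $3/4$ the sample meets every open halfspace containing more than a fraction $C\log s/s$ of the $y_j$. Fix a sample with both properties. Then (b) holds for every vector of $K$.

The intersection of $K$ with an orthant is either $\{0\}$ or the cone over a polytope of dimension at most $r-1$ with at most $s+r$ facets. Such a polytope has a triangulation with $O_r(s^q)$ simplices, as a consequence of the upper bound theorem~\cite{clarkson88}. The cones over these simplices, for all orthants, cover $K$. We repeat generators if there are fewer than $r$.
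\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $r=2\lceil\kappa\rceil$, so that $q=\lceil\kappa\rceil-1<\kappa$. Fix $\zeta\in(0,1/2)$ with $(1-\zeta)\kappa>q$. By Chernoff's inequality and a union bound, there is $\eta\in(0,1/2)$ such that the following holds w.h.p.: $M$ has at most $2pmn$ ones, and at least $(1-\zeta)pmn$ ones remain after deleting any set of at most $\eta m$ rows and at most $\eta n$ columns.

Assume this event, and suppose that there are $w_i,h_j\in\R^r$ with $w_i^\top h_j>0$ exactly when $M_{ij}=1$. Let $s$ be a large constant.

\medskip\noindent\textbf{Step 1: labeling the rows.}
Apply Lemma~\ref{lem:cones} to $(w_i)$ and $(h_j)$, with $\xi=2p\to0$. For large $m$, all but $\eta m$ rows lie in one of the cones. Label each such row by a cone containing it. Let $\mathcal V$ be the family that lists, for each labeled row, the $r$ generators of its cone.

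\medskip\noindent\textbf{Step 2: labeling the columns.}
Apply the lemma to $(h_j)$ and $\mathcal V$, with $\xi=C\log s/s$ and with $s'=\lfloor\eta s/(2C\log s)\rfloor$ in place of $s$. This labels all but $\eta n$ columns by cones.

Call a pair of labels admissible if some generator of the row cone has positive inner product with some generator of the column cone. By bilinearity, every one of $M$ whose row and column are labeled has an admissible pair of labels. By (b), each labeled column forms an admissible pair with at most $\xi'm$ rows, where
\[
\xi'=Cr^2\,\frac{\log s'}{s'}=O\Big(\frac{\log^2s}{s}\Big).
\]
Thus the positions with admissible labels number at most $\xi'mn$, and they contain at least $(1-\zeta)pmn$ ones.

\medskip\noindent\textbf{Step 3: such a labeling is unlikely to exist.}
Including a symbol for ``unlabeled'', there are at most $L=Cs^q+1$ labels on each side. There are hence at most $L^{m+n}2^{L^2}$ choices of abstract labels and admissible pairs. A fixed set of at most $\xi'mn$ positions contains $(1-\zeta)pmn$ ones or more with probability at most $(2e\xi')^{(1-\zeta)pmn}$. The logarithm of the union bound, divided by $m+n$, is therefore at most
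\[
\big(q-(1-\zeta)\kappa\big)\log s+O(\log\log s)+o(1)
\]
as $m\to\infty$. For a large fixed $s$, this is bounded above by a negative constant.
\end{proof}

\subsection{An upper bound for square matrices}

For $\gamma=1$, Theorem~\ref{th:lower} gives the lower bound $d+1$, whereas extrapolating Corollary~\ref{cor:relu} would suggest about $2d$. We show that the latter value is too large.

\begin{theorem}\label{th:upper}
Let $m=n$, and let $d$ be a sufficiently large constant. W.h.p., every nonnegative matrix $X$ with support $M$ satisfies
\[
d+1\le\rankrel(X)\le\frac{4d}{3}.
\]
The same bounds hold for the sign-rank of its sign pattern.
\end{theorem}

The idea is to let rows and columns store polynomials in the same coordinates. A graph is $k$-degenerate if each of its nonempty subgraphs has a vertex of degree at most $k$.

\begin{lemma}\label{lem:colors}
Let the rows and columns of a nonnegative matrix $X$ be colored with $K$ colors, so that $X_{ij}=0$ whenever row $i$ and column $j$ have the same color. Assume that, for all $a\ne b$, the bipartite graph $G_{ab}$ of positive entries between rows of color $a$ and columns of color $b$ is $k$-degenerate. Then $X=\max(0,\Theta)$ for a matrix $\Theta$ with no zero entries and with rank at most $(2k+1)K$.
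\end{lemma}

\begin{proof}
\textbf{Step 1: one pair of colors.}
Assign arbitrary real values $z_{ij}$ to the edges of $G_{ab}$. We construct polynomials $f_{i,b}$ and $g_{j,a}$, of degree at most $2k$, such that $f_{i,b}(j)+g_{j,a}(i)$ equals $z_{ij}$ on the edges and is negative on the other pairs.

Order the vertices so that each has at most $k$ earlier neighbors, and choose the polynomials in this order. For a row $i$, interpolate the values $z_{ij}-g_{j,a}(i)$ at its earlier neighbors $j$. Then subtract a multiple of $\prod_j(y-j)^2$, the product being over these neighbors, large enough to make the sum negative at every other earlier column. Columns are treated in the same way.

\medskip\noindent\textbf{Step 2: sharing coordinates.}
Identify polynomials with their coefficient vectors, and put $v(y)=(1,y,\dots,y^{2k})$. Divide $\R^{(2k+1)K}$ into $K$ blocks, and let $\varepsilon>0$. A row $i$ of color $a$ receives $v(i)$ in block $a$ and $-\varepsilon f_{i,b}$ in each block $b\ne a$. A column $j$ of color $b$ receives $-v(j)$ in block $b$ and $\varepsilon g_{j,a}$ in each block $a\ne b$. For $\Theta=\varepsilon^{-1}WH$, we obtain
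\[
\Theta_{ij}=
\begin{cases}
f_{i,b}(j)+g_{j,a}(i)-\varepsilon\sum_{c\ne a,b}f_{i,c}^\top g_{j,c}, & a\ne b,\\[2pt]
-\varepsilon^{-1}v(i)^\top v(j)-\varepsilon\sum_{c\ne a}f_{i,c}^\top g_{j,c}, & a=b.
\end{cases}
\]

On the support of $X$ we have $a\ne b$, so the equations $\Theta_{ij}=X_{ij}$ are polynomial in $(\varepsilon,f,g)$. Distinct pairs $(a,b)$ involve disjoint unknowns at $\varepsilon=0$. By Step~1, the system at $\varepsilon=0$ is linear with full row rank, and it has a solution that is strictly negative at the other positions with $a\ne b$. The implicit function theorem provides solutions for small $\varepsilon>0$ that converge to this one. The strict inequalities persist, and the entries with $a=b$ are negative because $v(i)^\top v(j)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The lower bound follows from Theorem~\ref{th:lower}. For the upper bound, we find a coloring to which Lemma~\ref{lem:colors} applies with $k=5$.

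\medskip\noindent\textbf{Step 1: a standard fact on cores.}
A random bipartite graph with $N'\to\infty$ vertices on each side and edge probability at most $8.35/N'$ is $5$-degenerate w.h.p. We recall the argument from~\cite{psw,riordan}. It uses the threshold constant for the $6$-core,
\[
\min_{\lambda>0}\frac{\lambda}{\Prob(\Poi(\lambda)\ge5)}=8.365\ldots>8.35 .
\]
By this inequality, the sequence defined by $x_0=1$ and $x_{t+1}=\Prob(\Poi(8.35\,x_t)\ge5)$ tends to zero. The number $x_t$ is the probability that a Poisson branching tree of mean $8.35$ contains a complete $5$-ary tree of depth $t$ at its root. Local convergence to this tree shows that the largest subgraph of minimum degree at least $6$ has $o(N')$ vertices w.h.p.

If this subgraph has $j\ge1$ vertices, it has at least $3j$ edges. The expected number of sets of $j$ vertices spanning $3j$ edges or more is at most $(C'j/N')^{2j}$, for a constant $C'$. The sum of these bounds over $1\le j\le N'/(2C')$ tends to zero, so the subgraph is empty w.h.p.

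\medskip\noindent\textbf{Step 2: the coloring.}
Let $K=\lceil d/8.3\rceil$ and $N=\lceil n/K\rceil$. After adding fewer than $K$ random rows, split the rows into color classes $R_1,\dots,R_K$ of size $N$. The support of a column meets each class independently with probability $u=1-(1-p)^N$, where $u\to1-e^{-d/K}\le1-e^{-8.3}$.

Give each column a uniformly random color among the classes that it misses, or an extra color $0$ if it meets them all. No positive entry then has a row and a column of the same color.

\medskip\noindent\textbf{Step 3: the graphs $G_{ab}$.}
Fix $a\in[K]$ and $b\ne a$. Given that a column meets $R_a$, it has color $b$ with probability at most $1/(K-1)$. For $b\ne0$, this follows by symmetry. For $b=0$, the probability is $u^{K-1}$, which is small enough when $d$ is large. Hence, for large $d$, w.h.p.\ at most $1.002\,uN$ columns of color $b$ meet $R_a$.

The color of a column depends on its support only through the set of classes that it meets. Given these sets and the colors, the neighborhoods in $R_a$ of the columns just counted are therefore independent. Each is a random subset of density $p$, conditioned to be nonempty.

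Now consider a random bipartite graph with $N$ rows, $N'=\lceil1.005N\rceil$ columns, and edge probability $p$. W.h.p.\ it has at least $1.002\,uN$ nonisolated columns, whose neighborhoods have this same distribution. So $G_{ab}$, without its isolated columns, can be coupled to be a subgraph of it w.h.p. Since $N\le N'$ and $pN'\le8.3415+o(1)$, Step~1 shows that $G_{ab}$ is $5$-degenerate w.h.p.

The number of pairs $(a,b)$ is constant, so this holds for all of them. Lemma~\ref{lem:colors} gives rank at most $11(K+1)\le 11d/8.3+22$, which is at most $4d/3$ for large $d$.
\end{proof}

\section{Conclusion}

We computed the rank needed to decompose wide random data under the ReLU, sign, and clipping nonlinearities. In each case, it is governed by the harmonic mean of the frequencies of lower and upper bounds. For RMD, the resulting value $\frac{2p}{1+p}m$ does not depend on the positive entries, and for random values it separates exact decompositions from a constant relative error. For sparse random matrices with a fixed aspect ratio, we showed that each nonzero entry costs at least two parameters.

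Two questions remain open. First, we do not know whether Theorem~\ref{th:law} holds whenever $n/m\to\infty$ and $\log n=o(m)$. The condition $n\ge Cm^2$ enters only through Lemma~\ref{lem:count}. Second, for square sparse matrices, we have located the leading constant between $1$ and $4/3$ but have not determined it.

\end{document}
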